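# A Short Proof of the Reduction from Reinforcement Learning to Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Langford and Zadrozny that bounds the regret of a policy by the regrets of binary classifiers. The original proof invokes the analysis of sensitive error correcting output codes, which works by estimating the cost of every action. We replace that analysis with one comparison, between the true costs and the costs in which the chosen action and the best action have been averaged. The argument gives the original constant 4 for arbitrary history-dependent environments.

We also show that the constant is optimal, and that the binary regret in the theorem must be understood as importance weighted.

## 1. Introduction

**Motivation.** Langford and Zadrozny (2005a, Theorem 2.4) consider a $T$-step policy $\pi$ built from binary classifiers $c_1,\dots,c_T$ by the Sensitive Error Correcting Output Code (SECOC) reduction. They bound its regret by

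$$4\sum_{t=1}^T\sqrt{(\text{binary regret of }c_t)\times(\text{sum of the regrets of all actions at step }t)}.$$

Their proof has two parts. A telescoping sum splits the regret of $\pi$ over time, and a theorem of Langford and Beygelzimer (2005) bounds each term. The first part is brief. The code, the square root and the constant all come from the second, so a simpler proof has to simplify the quoted theorem.

**A Simple Comparison.** The weighted agreement between a binary classifier and its labels is a linear function of the action costs, and SECOC chooses the action with the smallest coefficient. Moving cost from the chosen action to the best action therefore cannot lower the agreement. But making those two costs equal lowers the largest *possible* agreement, by an amount that is easy to compute. The classifier must have been at least that far from optimal.

**Results.** Section 2 turns this observation into a complete proof that uses no earlier result. Section 3 deals with the meaning of binary regret. SECOC creates weighted examples, and we prove the inequality as published with errors counted by weight. Langford and Zadrozny write the error as a probability and leave the weights implicit. Under that literal reading the inequality is false for large rewards. We supply the missing factor and show that it is sharp.

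### 1.1. Past Work

The SECOC analysis (Langford & Beygelzimer, 2005) is the closest work, and it gives the simplest earlier proof known to us.[^1] It passes through cost estimation in three stages:

1. For each row of the code, binary regret is converted into squared error for the cost of a subset of actions. This requires finding the cheapest way to place errors among the thresholds, as in the Probing reduction (Langford & Zadrozny, 2005b).
2. The subset estimates are decoded into estimates of individual costs, and the errors are tracked through the decoding. Beygelzimer et al. (2009a) present this stage for class probabilities.
3. Estimation error is converted into the regret of the action with the least estimate.

The proof below forms no estimates and never asks where the errors lie. One integral and one chain of inequalities replace all three stages.

Comparing a problem with a tied version of itself is a familiar device for surrogate losses (Zhang, 2004; Bartlett et al., 2006; Ávila Pires & Szepesvári, 2016). The midpoint of the chosen and best labels also appears in the one-against-all analysis of Beygelzimer et al. (2015, Section 2.2). Our integral is a form of the known fact that averaging threshold losses produces squared loss (Schervish, 1989; Reid & Williamson, 2009). What we add is the application of the comparison to all rows and thresholds of SECOC at once.

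The telescoping step is that of Langford and Zadrozny (2005a, Lemma 2.3), a finite-horizon version of the performance difference identity of Kakade and Langford (2002). We include its proof and claim no novelty for it.

## 2. A Direct Analysis of the Reduction

### 2.1. Definitions

The setting is that of Langford and Zadrozny. The action set $A$ is finite, as SECOC requires. Observations are arbitrary, and all functions are measurable.

**Definition 2.1** *(Decision Process)* At step $t=1,\dots,T$, a policy sees the history $h_t=((o,a,r)^{t-1},o_t)$ and chooses $a_t\in A$. The process $D$ then draws a reward $r_t\ge 0$ and an observation $o_{t+1}$ from an arbitrary distribution depending on $(h_t,a_t)$. The value of a policy $\pi$ is $\eta(D,\pi)=E\sum_t r_t$.

Let $\pi^*$ be a policy that is optimal after every history. We take its values to be finite, so that regrets are defined. Let $V(h_t)$ be the expected reward that $\pi^*$ collects from $h_t$ onward, with $V(h_{T+1})=0$.

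**Definition 2.2** *(Regret and Costs)* The regret of $\pi$ is $\rho(D,\pi)=\eta(D,\pi^*)-\eta(D,\pi)$. The cost of action $a$ at $h_t$ is

$$\ell_a(h_t)=V(h_t)-E\left[r_t+V(h_{t+1})\mid h_t,\ a_t=a\right].$$

Let $D_t$ be the distribution of $h_t$ under $\pi$. The regret at step $t$ of the rule $c_a$ that always chooses $a$ is

$$\rho_t(D_t,\pi,c_a)=E_{h\sim D_t}\,\ell_a(h).$$

Optimality of $\pi^*$ gives $\min_a\ell_a(h)=0$. The expectations are finite: following $\pi$ and then switching to $\pi^*$ is itself a policy, so $0\le E_{h\sim D_t}V(h)\le\eta(D,\pi^*)$.

### 2.2. The Reduction

**Preparation.** Fix a $\pm1$ matrix with orthogonal columns, one for each action. SECOC takes these columns from a Hadamard matrix. A *question* $(s,u)$ consists of a uniformly random row $s$ and an independent uniform threshold $u\in[-1,1]$. For $v\in\mathbb R^A$, put

$$g_v(s,u)=\sum_a(s_a-u)\,v_a .$$

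**Algorithm.** At step $t$, SECOC does the following.

1. It turns a history $h\sim D_t$ and an independent question $(s,u)$ into a binary example. The features are $(h,s,u)$, the label is $\operatorname{sign}g_{\ell(h)}(s,u)$, and the weight is $\frac12|g_{\ell(h)}(s,u)|$. We write $\mathrm{SECOC}(D_t)$ for the resulting weighted measure.
2. Given a classifier $c_t(h,s,u)\in\{-1,1\}$, it chooses an action minimizing the score $E_{s,u}[s_a\,c_t(h,s,u)]$. Ties may be broken in any way.

**Discussion.** This is SECOC written with signs. To recover the subset notation, put $S=\{a:s_a=1\}$ and $\theta=(1+u)/2$. Then

$$\tfrac12 g_\ell=\sum_{a\in S}\ell_a-\theta\sum_a\ell_a .$$

So the label says whether $S$ carries more than a fraction $\theta$ of the total cost, and the weight is the size of the difference.

### 2.3. Analysis

**Definitions.** The binary regret $\rho_b(\mathrm{SECOC}(D_t),c_t)$ is the expected weight of the errors of $c_t$, minus the least value of this quantity over all classifiers. The features determine the label, so the least value is zero. (Section 3.2 covers noisy costs.)

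The quantity $|g_\ell|-c\,g_\ell$ equals $2|g_\ell|$ when $c$ errs and $0$ otherwise. Hence

$$\rho_b(\mathrm{SECOC}(D_t),c_t)=E_{h\sim D_t}\,\varepsilon_t(h),\qquad \varepsilon_t(h)=\tfrac14E_{s,u}\left[\,|g_{\ell(h)}|-c_t\,g_{\ell(h)}\right].\tag{1}$$

The following lemma concerns one history, and its expectations are over $(s,u)$.

**Lemma 2.3** *(Averaging Two Costs)* *Let $\ell\in[0,\infty)^A$ have sum $L$, let $c(s,u)\in\{-1,1\}$, and put $\varepsilon=\frac14E[\,|g_\ell|-c\,g_\ell]$. If $i$ minimizes the score $E[s_ac]$ and $j$ minimizes the cost $\ell_a$, then*

$$\ell_i-\ell_j\le4\sqrt{\varepsilon L}.$$

**Proof.** Put $\Delta=\ell_i-\ell_j$. We may assume $\Delta>0$, and so $L>0$.

For any $v\in[0,\infty)^A$ with sum $L$, we have $g_v=s\cdot v-uL$ and $|s\cdot v|\le L$. Therefore

$$E|g_v|=E_s\,\frac1{2L}\int_{-L}^{L}|s\cdot v-x|\,dx=E_s\,\frac{L^2+(s\cdot v)^2}{2L}=\frac{L^2+\|v\|_2^2}{2L},\tag{2}$$

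where the last equality is the orthogonality of the columns.

Let $\ell'$ be $\ell$ with both $\ell_i$ and $\ell_j$ replaced by their average. It is nonnegative and has sum $L$. Then

$$
\begin{aligned}
4\varepsilon&=E|g_\ell|-E[c\,g_\ell]\\
&\ge E|g_\ell|-E[c\,g_{\ell'}]\\
&\ge E|g_\ell|-E|g_{\ell'}|\\
&=\frac{\|\ell\|_2^2-\|\ell'\|_2^2}{2L}=\frac{\Delta^2}{4L}.
\end{aligned}
$$

The first inequality holds because $g_{\ell'}-g_\ell=\frac\Delta2(s_j-s_i)$ and $i$ has the least score. The second holds because $|c|=1$. The last line uses (2) and $\ell_i^2+\ell_j^2-\frac12(\ell_i+\ell_j)^2=\frac12\Delta^2$. ∎

**To Policies.** It remains to add up the costs along a trajectory.

**Theorem 2.4** *(Langford and Zadrozny)* *Let $D$ be any decision process, and let $\pi$ be the policy that SECOC forms from any binary classifiers $c_1,\dots,c_T$. Then*

$$\rho(D,\pi)\le4\sum_{t=1}^T\sqrt{\rho_b(\mathrm{SECOC}(D_t),c_t)\sum_a\rho_t(D_t,\pi,c_a)}.$$

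**Proof.** Write $L(h)=\sum_a\ell_a(h)$, and take expectations over a run of $\pi$:

$$
\begin{aligned}
\rho(D,\pi)&=E\sum_{t}\big(V(h_t)-r_t-V(h_{t+1})\big)\\
&=\sum_tE\,\ell_{a_t}(h_t)\\
&\le4\sum_tE\sqrt{\varepsilon_t(h_t)L(h_t)}\\
&\le4\sum_t\sqrt{E\,\varepsilon_t(h_t)\cdot E\,L(h_t)}.
\end{aligned}
$$

The first line telescopes, since $E\,V(h_1)=\eta(D,\pi^*)$ and $V(h_{T+1})=0$. The second conditions on $(h_t,a_t)$. The third is Lemma 2.3 with $\ell_j=0$, and the fourth is the Cauchy–Schwarz inequality. By (1) and Definition 2.2, the two factors under the root are those in the statement. ∎

## 3. Interpreting the Binary Regret

The proof is now complete. This section checks the other ways in which the statement can be read, and shows that the bound is attained. Write $Z_t=\sum_a\rho_t(D_t,\pi,c_a)$.

### 3.1. Unweighted examples

Weights can be removed by drawing examples in proportion to them (Zadrozny et al., 2003). Let $W_t$ be the mean weight at step $t$. Let $\bar\rho_t$ be the ordinary error-rate regret of $c_t$ under the probability distribution $\mathrm{SECOC}(D_t)/W_t$, with $\bar\rho_t=0$ if $W_t=0$.

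Normalizing divides the error of every classifier by $W_t$. Thus $\rho_b(\mathrm{SECOC}(D_t),c_t)=W_t\bar\rho_t$, and Theorem 2.4 is equivalent to

$$\rho(D,\pi)\le4\sum_t\sqrt{W_t\,\bar\rho_t\,Z_t}.\tag{3}$$

Mean weights enter the filter tree bound of Beygelzimer et al. (2009b, Theorem 2) for the same reason.

The published inequality therefore also holds for unweighted regret whenever every $W_t\le1$. Equation (2) and $\|\ell\|_2\le L$ give $W_t\le Z_t/2$, so it is enough that every $Z_t\le2$.

Some such restriction is needed, whatever conventions are adopted for SECOC. Take $T=1$ and two actions with rewards $0$ and $R$. A policy that chooses the first has regret $R$, and $Z_1=R$. Since an error-rate regret is at most $1$, the inequality without $W_1$ would give $R\le4\sqrt R$. This is false for $R>16$.

### 3.2. Sampled costs

Suppose the examples are built from an integrable random vector $\tilde\ell$, drawn independently of the question, with $E[\tilde\ell\mid h]=\ell(h)$. For instance, its entries may be differences of sampled returns, and they may be negative.

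Since $g_v$ is linear in $v$, the weighted error of a classifier $c$ is

$$\tfrac14E|g_{\tilde\ell}|-\tfrac14E[c\,g_{\ell(h)}].$$

The first term does not depend on $c$, and the expression is minimized by $c=\operatorname{sign}g_{\ell(h)}$. The regret is therefore still given by (1), and Theorem 2.4 holds unchanged.

The same computation applies to any cost-sensitive classification problem with nonnegative costs. Applying Lemma 2.3 to the conditional mean costs, and then Cauchy–Schwarz, proves the general SECOC regret bound that Langford and Zadrozny quote.

### 3.3. Tightness

**Proposition 3.1** *(Equality)* *For every $w>0$ there is an instance with $T=1$, $W_1=w$ and positive regret for which Theorem 2.4 and (3) hold with equality.*

**Proof.** Take two actions with rewards $0$ and $R=2w$, so that $\ell=(R,0)$ and $Z_1=R$. Use the rows $(1,1)$ and $(1,-1)$. On both rows $g_\ell=R(1-u)$. The label is thus $+1$ almost surely, and $W_1=R/2=w$.

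Let the classifier answer $-1$ exactly when the row is $(1,-1)$ and $u>0$. Both actions then have score $1/2$. Break the tie toward the first, so that $\rho(D,\pi)=R$. The binary regret is

$$\rho_b=\frac14\int_0^1\frac{R(1-u)}2\,du=\frac R{16},$$

and $4\sqrt{\rho_bZ_1}=R$. ∎

So the constant 4 cannot be lowered, and the condition $W_t\le1$ for dropping $W_t$ from (3) cannot be relaxed to any larger bound. Neither conclusion depends on tie-breaking. Replacing $u>0$ by $u>-\delta$ makes the first action the strict minimizer, and the binary regret tends to $R/16$ as $\delta\downarrow0$.

## 4. Discussion

Each part of SECOC has one job in the proof. Uniform thresholds make the best possible agreement quadratic in the costs. Orthogonal columns make that quadratic a squared Euclidean norm. The decoding rule ensures that averaging the chosen and best costs does not reduce the classifier's agreement.

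The earlier analysis also bounds the error of the estimated costs, which is useful when those estimates are wanted for their own sake. Our argument does not address that question. A policy needs only to choose an action, and its regret can be bounded, with the optimal constant, without estimating any cost.

[^1]: We did not have the full text of Langford and Beygelzimer (2005) at hand, and we restate its construction and proof outline from memory. Both are consistent with its abstract and with the accounts of the multiclass case in Beygelzimer et al. (2009a; 2009b). Section 2.2 specifies in full the reduction that we analyze.
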